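# Link Failure Detection in Polyhedral Integrator Networks: Genus and the Trade-off Between Sensors and Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link failure in a network of single integrators makes some derivatives of some states jump. Rahimian and Preciado place sensors by a distance criterion that guarantees such a jump. We study how far the number of sensors can be reduced when the topology is an $n$-node polyhedral map on a surface of Euler genus $g$. We assume positive link weights, smooth inputs, exact derivatives, and failures that instantly change the rate of each affected node. We prove that $16g+3$ sensors, chosen without knowing the weights, detect every single link failure from $n-2$ derivatives. The distance criterion can require $(n-2)/4$ sensors even in the plane. With only $z$ derivatives, $O(1+g+n\log n/z)$ sensors suffice. For $n\ge 4g+5$, unit-weight examples give the worst-case lower bound $\max\{2g,(n-2)/(2z)\}$. This determines the trade-off up to a logarithmic factor, which we remove for plane triangulations. Without the polyhedral hypothesis, a 4-connected network on the torus can require $n/2$ sensors.

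## I. Introduction

Cooperating agents depend on their communication links, and a supervisor can usually measure only a few of the agents. It is therefore important to know how few measurements can reveal the loss of any link.

Fault detection and isolation (FDI) for links has been studied under several kinds of prior knowledge. For given weights, algebraic conditions for discerning a change of topology appear in [4], [5], [6]. For generic weights, graph conditions and placement algorithms are given in [7]. Conditions that cover all systems with a given zero pattern are studied in [8]. To our knowledge, none of these works bounds the number of sensors in terms of a surface that carries the network.

Our starting point is the work of Rahimian and Preciado [1], with its companions [2], [3], in which failures are detected from jumps in output derivatives. In [1], a sensor is credited with a bidirectional link when its distances to the two ends differ. Derivatives are used up to order at most the diameter plus one. When all links are bidirectional and all these orders are available, the placement problem is that of the local metric dimension [9]. The greedy routine of [1] approximates it within a logarithmic factor.

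This guarantee is relative to the distance criterion itself. At an equidistant sensor, the effects of the two ends can cancel, so the criterion ignores that sensor. We ask whether such cancellations can occur at all sensors at once, and for how many derivatives. For positive weights on a polyhedral map, we show that the worst-case number of sensors has order $1+g+n/z$, up to a factor $\log n$ in the last term. With enough derivatives it has order exactly $1+g$, however large the network is.

The closest mathematical results concern discrete harmonic functions. Tutte [10] proved that no edge degenerates in the barycentric drawing of a 3-connected planar graph. The case $g=0$ of our Theorem 1 is a dynamic counterpart of that fact. Arguments with connected positive and negative supports, and counts of sign changes on surfaces, appear in [11], [12]. Benjamini and Lovász [13] showed that a nonzero discrete analytic function can vanish on a connected piece of a map only if $O(g)$ nodes cut that piece off. Their result does not yield a small sensor set, because a map may have many such pieces and the failure may lie in any of them. Our main step charges all these pieces to a single set of $3g$ edges, supplied by Fogelsanger's rigidity theorem [14].

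Section II collects the facts about maps that we need. Section III describes how the signs of jumps spread. Section IV places the sensors, Section V gives the lower bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes. Its edges are called *links*, and $u\sim v$ means $uv\in\mathcal E$. A node set is *connected* if it is nonempty and induces a connected subgraph of $\mathcal G$. We write $\Gamma(X)$ for the set of nodes outside $X$ with a $\mathcal G$-neighbor in $X$.

The *Euler genus* of a closed connected surface is $2$ minus its Euler characteristic. It is $0$ for the sphere, $1$ for the projective plane and $2$ for the torus. An embedding of $\mathcal G$ in such a surface is a *polyhedral map* if:

- each face is an open disc bounded by a cycle;
- the boundaries of two distinct faces are disjoint, or meet in one node, or meet in one link.

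Polyhedral maps are 3-connected. They include all 3-connected planar graphs and all simplicial triangulations of surfaces [16]. Nodes on a common face are called *cofacial*.

A *diagonal* joins two nonconsecutive nodes of a face through its interior. By the intersection condition, its ends are not adjacent and share no other face. Hence any set of noncrossing diagonals, together with $\mathcal G$, extends to a simplicial triangulation on the node set $\mathcal V$. Such a triangulation has $3n-6+3g$ edges. Diagonals are used only for counting and carry no dynamics.

Fogelsanger proved that the graph of every simplicial triangulation of a closed connected surface is generically rigid in $\mathbb R^3$ [14]. A proof is also given in [15, Sec. 3]. A minimally rigid spanning subgraph has $3n-6$ edges, and at most $3m-6$ edges on any $m\ge3$ nodes [15, Sec. 2]. We use only the following consequence.

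**Fact 1.** *Every simplicial triangulation of Euler genus $g$ has a set $D$ of $3g$ edges such that each set of $m\ge3$ nodes spans at most $3m-6$ edges outside $D$.*

## III. Failures in Networks with Positive Weights

As in [1], the states obey

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf w(t).$$

A sensor at node $v$ measures the first $z$ derivatives of $x_v$ exactly. The input $\mathbf w$ is unknown and is $z-1$ times continuously differentiable.

At time $t_f$ one link fails, in one direction or in both. Let $R$ consist of its head in the first case and of its two ends in the second. The state stays continuous, and $A$ is replaced by a matrix $\bar A$ that agrees with $A$ outside the rows in $R$.

**Assumption 1.** For $u\ne v$, we have $a_{vu}>0$ if $u\sim v$, and $a_{vu}=0$ otherwise.

**Assumption 2.** For each $v\in R$, we have $[(\bar A-A)\mathbf x(t_f)]_v\ne0$.

Assumption 1 allows any diagonal entries and does not require $a_{uv}=a_{vu}$. It covers consensus dynamics on undirected topologies, but not the signed weights that [1] also permits. Assumption 2 is taken from [1]. In a consensus network it says that the two ends disagree when their link fails.

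For $0\le k\le z$, let

$$\Delta(v,k)=x_v^{(k)}(t_f^+)-x_v^{(k)}(t_f^-).$$

The *order* $o(v)$ is the least $k\le z$ with $\Delta(v,k)\ne0$, or $\infty$ if there is none. The *sign* of a node of finite order is the sign of this first jump. Let $X_k=\{v:o(v)\le k\}$.

**Definition 1.** A *signed set* is a connected set $X$ with a partition $X=P\cup N$ in which each part is connected or empty. A *leak* is a node of $\Gamma(X)$ that has neighbors in only one of $P$ and $N$. The number of leaks is $\lambda(X)$.

**Lemma 1.** *Under Assumptions 1 and 2, each $X_k$ with $1\le k\le z$, partitioned by sign, is a signed set. If $k<z$, every leak of $X_k$ belongs to $X_{k+1}$.*

The proof is in Appendix A. Thus a failure can stop spreading only when every node next to the affected set receives both signs.

### A. Signed Sets on a Surface

Now let $\mathcal G$ be a polyhedral map and let $X\subseteq\mathcal V$.

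**Definition 2.** If a face has at least three nodes outside $X$, those nodes, in cyclic order, span a *quiet polygon* inside the face. Its sides are links or diagonals. Let $Q(X)$ be the set of nodes of all quiet polygons. A *frontier edge* is a side of exactly one quiet polygon. Let $b(X)$ be the number of frontier edges, and let $\partial X$ be the set of their ends.

A triangulation obtained by adding diagonals to $\mathcal G$ is *adapted* to $X$ if it contains all sides of the quiet polygons. One of its triangles is *active* if it has a node in $X$, and *quiet* otherwise.

**Lemma 2.** *Suppose $X$ and $Q(X)$ are nonempty, and fix a triangulation adapted to $X$.*

1. *The quiet triangles are those inside quiet polygons. The frontier edges are the edges in exactly one active triangle. The nodes of the active triangles form the set $X\cup\Gamma(X)$.*
2. *We have $\partial X=Q(X)\cap\Gamma(X)$ and $3\le|\partial X|\le b(X)$.*
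3. *A connected set that meets both $Q(X)$ and its complement meets $\partial X$.*

**Lemma 3.** *Suppose in addition that $X$ is a signed set, and let $D$ be given by Fact 1 for this triangulation. Then at least*

$$\tfrac12\,b(X)-3\lambda(X)$$

*edges of $D$ lie in active triangles.*

The proofs are in Appendices B and C. By Lemma 3, a signed set with few leaks uses a number of edges of $D$ proportional to its frontier. Only $3g$ such edges exist, and this limits the number of places where a failure can hide.

## IV. Sensor Placement on Polyhedral Maps

**Definition 3.** A set $\mathcal M\subseteq\mathcal V$ is *$z$-detecting* if, for every system and every single link failure satisfying Assumptions 1 and 2, some node of $\mathcal M$ has order at most $z$.

No jump of order at most $z$ occurs without a failure. The detector therefore needs no knowledge of the weights, the state or the input.

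**Problem 1 (Detection).** Given $\mathcal G$ and $z$, find a $z$-detecting set of least cardinality.

The following routine repeatedly selects an innermost signed set with few leaks and surrounds it with sensors. This is the usual extremal choice in packing and covering arguments of Erdős–Pósa type.

> **Routine 1.** *Input:* a polyhedral map and a number $0\le\theta<1/6$.
>
> 1. Let $\mathcal M$ consist of any three cofacial nodes.
> 2. While some signed set $X$ disjoint from $\mathcal M$ has $\lambda(X)\le\theta\, b(X)$:
>    - choose such a set with $|Q(X)|$ as large as possible;
>    - choose a frontier edge $uv$ and a node $y\in X$ with $u,v,y$ cofacial;
>    - add $\partial X\cup\{y\}$ to $\mathcal M$.
> 3. Output $\mathcal M$.

Step 1 ensures that $Q(X)\neq\varnothing$. By Lemma 2, a frontier edge exists, and the third node of its active triangle can serve as $y$.

**Proposition 1.** *On a polyhedral map of Euler genus $g$, Routine 1 returns a set with*

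$$|\mathcal M|\le3+\frac{16g}{1-6\theta}.$$

*Every signed set $X$ disjoint from $\mathcal M$ satisfies $\lambda(X)>\theta\, b(X)$.*

**Theorem 1.** *For $z\ge n-2$, every $n$-node polyhedral map of Euler genus $g$ has a $z$-detecting set of at most $16g+3$ nodes. If $g=0$, any three cofacial nodes form such a set.*

The proofs are in Appendices D and E.

We do not claim that Routine 1 runs in polynomial time. When $\mathcal G$ is itself a triangulation, there is a direct placement. Put sensors on one face and on both faces at each edge of $D$, which takes at most $12g+3$ nodes. For a signed set avoiding them, no active triangle contains an edge of $D$. Lemma 3 gives $\lambda(X)\ge b(X)/6>0$, and the proof of Theorem 1 applies.

### A. A Limited Number of Derivatives

Additional sensors force the affected set to grow geometrically, so that fewer derivatives are needed.

**Theorem 2.** *For every $z\ge1$, every $n$-node polyhedral map of Euler genus $g$ has a $z$-detecting set of size at most*

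$$41g+6+\frac{500\,n\ln n}{z}.$$

**Theorem 3.** *For every $z\ge1$, every plane triangulation with $n\ge4$ nodes has a $z$-detecting set of size at most $3+300n/z$.*

The proofs are in Appendices F and G. The constants have not been optimized.

## V. Extremal Networks

The lower bounds hold for the standard consensus protocol, even when the designer knows the weights.

**Theorem 4.** *Let $A=-L$, where $L$ is the unit-weight Laplacian, and let $\mathbf w=0$. Suppose that the sensors must see a jump of order at most $z$ whenever a link whose ends disagree is deleted in both directions.*

1. *For $n\ge5$, some $n$-node plane triangulation of diameter at most two needs at least $(n-2)/(2z)$ sensors. On this network, the distance criterion of [1] needs at least $(n-2)/4$ sensors for every $z$.*
2. *For $n\ge4g+5$, some $n$-node triangulation of Euler genus $g$ needs at least $2g$ sensors for every $z$.*
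3. *For $n\ge8$ divisible by four, some 4-connected $n$-node graph on the torus needs at least $n/2$ sensors, and some 2-connected $n$-node planar graph needs at least $(n-2)/2$ sensors, for every $z$.*

The proof is in Appendix H. In parts 2 and 3, fewer sensors leave some failure with no effect at all on the measured trajectories.

Part 1 locates the limit of the method in [1]. Under its cap on the derivative order, here $z\le3$, every placement on this network needs at least $(n-2)/6$ sensors. Without the cap, three sensors suffice. Part 3 shows that connectivity and bounded genus cannot replace the polyhedral hypothesis.

Let $s(n,g,z)$ be the largest optimum of Problem 1 over all $n$-node polyhedral maps of Euler genus at most $g$. Theorems 1, 2 and 4 combine as follows.

**Corollary 1.** *For $n\ge4g+5$ and $z\ge1$,*

$$\max\Big\{2g,\ \frac{n-2}{2z}\Big\}\le s(n,g,z)\le41g+6+\frac{500\,n\ln n}{z}.$$

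*If also $z\ge n-2$, then $2g\le s(n,g,z)\le16g+3$.*

These upper bounds cannot be obtained by making the state observable. Take an $m$-node plane triangulation and insert a node of degree three in each of its $2m-4$ faces. Any vector supported on the new nodes whose entries sum to zero around each old node satisfies $L\mathbf v=3\mathbf v$. These vectors form a space of dimension at least $m-4$. Observability thus needs at least $m-4$ sensors among $3m-4$ nodes, while three sensors detect every link failure.

## VI. Conclusions

For positive weights on polyhedral maps, the genus and the available derivative order determine the worst-case number of sensors up to a logarithmic factor. With enough derivatives, the number is linear in $g+1$ and independent of the network size. With a bounded number of derivatives, a constant fraction of the nodes may be needed even in a planar network of diameter two.

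The results concern detection from exact derivatives and do not address isolation or noise. It remains open whether the logarithm in Theorem 2 can always be removed, and which constant between $2$ and $16$ is correct in Theorem 1.

## Appendix: Proofs of the Main Results

### A. Lemma 1

We have $\Delta(\cdot,0)=0$ and $\Delta(\cdot,1)=(\bar A-A)\mathbf x(t_f)$, so $X_1=R$. For $v\notin R$, the equation of $v$ is the same on both sides of $t_f$. Differentiating it gives

$$\Delta(v,k+1)=a_{vv}\Delta(v,k)+\sum_{u\sim v}a_{vu}\Delta(u,k),\qquad 0\le k<z.$$

Let $m$ be the least order of a neighbor of $v$. By induction, $\Delta(v,k)=0$ for $k\le\min\{m,z\}$. If $m<z$, then

$$\Delta(v,m+1)=\sum_{u\sim v,\ o(u)=m}a_{vu}\Delta(u,m).$$

The sum is nonempty, and each term is nonzero with the sign of its node $u$. Hence one of the following holds:

- (a) $o(v)=m+1$, and some neighbor of order $m$ has the sign of $v$;
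- (b) $o(v)>m+1$, and $v$ has neighbors of order $m$ of both signs.

If $o(v)$ is finite, then $m<z$. In either case, $v$ then has a neighbor of smaller order and the same sign. So every node of $X_k$ reaches $R$ along a path of constant sign in $X_k$. Since $R$ is one node or two adjacent nodes, $X_k$ is a signed set.

If $v$ is a leak of $X_k$ with $k<z$, then $m\le k$ and (b) is impossible. Thus $o(v)\le k+1$. ∎

### B. Lemma 2

*Part 1.* Consider a face with a quiet polygon. The rest of the face consists of pockets. Each pocket is spanned by a maximal arc of nodes of $X$ and the two outside nodes next to that arc. Every triangle in a pocket meets $X$ and has its nodes in $X\cup\Gamma(X)$. Every triangle in the quiet polygon avoids $X$.

A face without a quiet polygon has at most two nodes outside $X$. Each of them has a neighbor in $X$ along the face, and all triangles of the face are active.

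This identifies the quiet triangles, and hence the frontier edges. It also shows that active triangles have their nodes in $X\cup\Gamma(X)$. Conversely, every link with an end in $X$ lies in an active triangle.

*Part 2.* The triangles around a node form a cycle. So each node meets an even number of frontier edges, and this number is positive exactly when the node lies in triangles of both kinds. This gives $\partial X=Q(X)\cap\Gamma(X)$.

Both kinds of triangle occur and the surface is connected, so the frontier is nonempty. It is a simple graph on $\partial X$ with all degrees at least two. Hence $3\le|\partial X|\le b(X)$.

*Part 3.* The set contains a link $uv$ with $u\notin Q(X)$ and $v\in Q(X)$. A triangle on this link contains $u$, so it is active. Thus $v$ lies in triangles of both kinds. ∎

### C. Lemma 3

Write $X=P\cup N$, $U=X\cup\Gamma(X)$, $b=b(X)$ and $\lambda=\lambda(X)$. We first bound the number $t$ of active triangles from below.

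*Triangles with at least two nodes in one part.* Suppose $P\ne\varnothing$. Let $e_P$ be the number of edges of the triangulation inside $P$. Let $t_j$ be the number of triangles with exactly $j$ nodes in $P$. Every edge lies in two triangles, so $2e_P=t_2+3t_3$.

The boundaries of the $t_3$ triangles inside $P$ are linearly independent over $\mathbb F_2$. Indeed, a nonempty family of triangles with zero total boundary is closed under adjacency across edges. It must then contain every triangle, which is impossible because $P\ne\mathcal V$.

Since $P$ is connected, its cycle space has dimension $e_P-|P|+1$. Therefore $t_3\le e_P-|P|+1$, and

$$t_2+t_3=2(e_P-t_3)\ge2|P|-2.$$

This bound is trivial for empty $P$, and the same bound holds for $N$. No triangle is counted for both parts.

*The other active triangles.* Write $O$ for a node outside $X$. The remaining types are $PNO$, $POO$ and $NOO$. Let $t'$ be their total number. Count the triples $(v,\tau,S)$ in which $v\notin X$ is a node of the triangle $\tau$, and $\tau$ has exactly one node in $S\in\{P,N\}$. Each triangle of these three types gives exactly two triples, and no other triangle gives any.

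If $v\in\Gamma(X)$ is not a leak, the cycle of its neighbors in the triangulation meets both $P$ and $N$. That cycle has at least two edges with exactly one end in $P$, and at least two with exactly one end in $N$. So $v$ occurs in at least four triples. Hence $t'\ge2(|\Gamma(X)|-\lambda)$.

Adding the bounds gives $t\ge2|U|-4-2\lambda$. By Lemma 2, the active triangles have node set $U$, and their number of edges is

$$\frac{3t+b}{2}\ge3|U|-6+\frac b2-3\lambda.$$

By Fact 1, at most $3|U|-6$ of these edges lie outside $D$. ∎

### D. Proposition 1

Each round adds a new node, so the routine stops. The last assertion is its stopping condition. Let $Y_1,\dots,Y_r$ be the chosen signed sets, and let $u_k,v_k,y_k$ be the nodes chosen in round $k$.

*Step 1: the chosen sets are disjoint and mutually nonadjacent.* Let $k<l$. The set $Y_l$ is connected and avoids $\partial Y_k$. By Lemma 2(3), it either lies in $Q(Y_k)$ or avoids $Q(Y_k)$.

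Suppose it avoids $Q(Y_k)$. Each quiet polygon of $Y_k$ then consists of at least three cofacial nodes outside $Y_l$, so $Q(Y_k)\subseteq Q(Y_l)$. The cofacial sensors $u_k,v_k,y_k$ also lie outside $Y_l$, so $y_k\in Q(Y_l)\setminus Q(Y_k)$. But $Y_l$ was eligible in round $k$, which contradicts the maximality of $|Q(Y_k)|$.

Hence $Y_l\subseteq Q(Y_k)\setminus\partial Y_k$. By Lemma 2(2), $Y_l$ avoids $Y_k\cup\Gamma(Y_k)$.

*Step 2: one triangulation is adapted to all of them.* A diagonal required by $Y_k$ joins the two nodes next to a maximal arc of $Y_k$ on a face. Any diagonal that crosses it has an end in that arc. However, all required diagonals have their ends in $\bigcup_l\Gamma(Y_l)$, which avoids $Y_k$ by Step 1. So the required diagonals do not cross. Extend them to a triangulation, and take $D$ from Fact 1.

*Step 3: the frontiers are short in total.* A triangle active for $Y_k$ has its nodes in $Y_k\cup\Gamma(Y_k)$, so it is active for no other $Y_l$. Each edge of $D$ therefore lies in active triangles for at most two indices. Lemma 3 gives

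$$\Big(\frac12-3\theta\Big)\sum_kb(Y_k)\le2|D|=6g.$$

By Lemma 2(2), round $k$ adds at most $b(Y_k)+1\le\frac43b(Y_k)$ sensors. Thus

$$|\mathcal M|\le3+\frac43\cdot\frac{12g}{1-6\theta}=3+\frac{16g}{1-6\theta}.\qquad\blacksquare$$

### E. Theorem 1

Run Routine 1 with $\theta=0$. Suppose that some failure gives no sensor an order at most $z$. Then $X_1,\dots,X_z$ are signed sets disjoint from $\mathcal M$, so each has a leak. By Lemma 1 they increase strictly. Hence $z\le|X_z|\le n-3$, a contradiction.

If $g=0$, Proposition 1 shows that the routine adds nothing to its three initial nodes. ∎

### F. Theorem 2

If $z\le500\ln n$, use every node as a sensor. Otherwise let

$$\ell=\Big\lfloor\frac{z-1}{49\ln n}\Big\rfloor\ge\frac{0.9\,z}{49\ln n}.$$

*Placement.* The medial graph has the links of $\mathcal G$ as its vertices. Two links are adjacent in it if they form a corner of a face. This graph is connected and has maximum degree at most four.

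Root one of its spanning trees at a leaf, so that each vertex has at most three children. Repeatedly detach a minimal rooted subtree with at least $\ell$ vertices, and keep any final remainder as one more part. This partitions $\mathcal E$ into at most $|\mathcal E|/\ell+1$ parts. Each part has at most $3\ell$ links and is connected in the medial graph.

Mark one link in each part. Put sensors on its ends and on a third node of a face containing it. Add the output of Routine 1 with $\theta=1/12$. Since $|\mathcal E|\le3n+3g$, the number of sensors is at most

$$32g+6+\frac{9(n+g)}{\ell}\le41g+6+\frac{500\,n\ln n}{z}.$$

*Frontiers are long.* Let $X$ be a signed set that avoids the sensors, and fix an adapted triangulation. Call a link *quiet* if it lies in a quiet triangle. Marked links are quiet, and links with an end in $X$ are not.

Consider a part that contains a link with an end in $X$. By connectedness, it contains a nonquiet link $e$ and a quiet link $e'$ that form a corner. List the triangles in this corner from $e$ to $e'$. The first is active. If one of them is quiet, some diagonal in the corner is a frontier edge. Otherwise $e'$ is a frontier edge. Assign this frontier edge to the part.

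A link belongs to one part, and a diagonal ends in two corners. So each frontier edge is assigned to at most two parts, and at most $2b(X)$ parts contain a link with an end in $X$. All degrees are at least three, so there are at least $3|X|/2$ such links. Therefore $3|X|/2\le6\ell\, b(X)$. With Proposition 1,

$$\lambda(X)>\frac{b(X)}{12}\ge\frac{|X|}{48\ell}.$$

*Detection.* If a failure is missed, then $X_1,\dots,X_z$ avoid the sensors. Lemma 1 gives

$$|X_z|\ge\Big(1+\frac1{48\ell}\Big)^{z-1}\ge\exp\Big(\frac{z-1}{49\ell}\Big)\ge n.$$

This is impossible, since $X_z$ contains no sensor. ∎

### G. Theorem 3

If $z\le300$, use every node. Otherwise let $\ell=\lfloor(z-1)/4\rfloor\ge z/5$. The *volume* of a node set is the sum of its degrees. The total volume is less than $6n$. Call a node *heavy* if its degree exceeds $\ell$, and *light* otherwise. There are $h\le6n/\ell$ heavy nodes.

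The light nodes induce at most $2h+1$ components. For $h\le2$, this follows from 3-connectivity. For $h\ge3$, each of the $c$ components has at least three heavy neighbors. Contracting the components gives a planar bipartite graph, so $3c\le2(c+h)$.

*Placement.* Choose a maximal family of disjoint connected sets of light nodes, each with volume in $[\ell,2\ell]$. Mark one node in each member and one node in each light component. Put sensors on all heavy nodes and on one face at each marked node. This takes at most

$$h+3\Big(\frac{6n}{\ell}+2h+1\Big)\le3+\frac{60n}{\ell}\le 3+\frac{300n}{z}$$

sensors.

Every light node $p$ lies in a connected set $W$ of volume at most $4\ell$ that contains a marked node. If the light component of $p$ has volume below $\ell$, take that component. Otherwise grow a connected light set from $p$ until its volume lies in $[\ell,2\ell]$. By maximality it meets a member of the family, and we take their union. In both cases, $W^+=W\cup\Gamma(W)$ has at most $4\ell+1$ nodes.

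*Detection.* Suppose a failure is missed. A node $p\in R$ is then light, and we take $W$ as above. Fix $k<z$. The set $W$ meets $X_k$ at $p$ and meets $Q(X_k)$ at its marked node. By Lemma 2(3), it contains a node $v\in\partial X_k$.

Take a maximal run of consecutive quiet triangles around $v$. Their union is a disc with no node in $X_k$. Its boundary contains two frontier edges $vu$ and $vu'$, with $u\ne u'$. All of $u,v,u'$ lie in $\Gamma(X_k)\cap W^+$.

If none of the three were a leak, each would be adjacent to both sign classes of $X_k$. Each can also be joined, within the disc, to one interior point of the disc. Contracting the two sign classes would then draw $K_{3,3}$ in the sphere, which is impossible.

So $W^+$ contains a leak of $X_k$ for every $k<z$. Lemma 1 gives $|X_z\cap W^+|\ge z\ge4\ell+1$. Thus $W^+\subseteq X_z$, although $W^+$ contains a sensor. ∎

### H. Theorem 4

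Let $\mathbf d=\mathbf e_i-\mathbf e_j$, where the $\mathbf e_v$ are the standard basis vectors. Deleting the link $ij$ replaces $A$ by $A+\mathbf d\mathbf d^T$. Assumption 2 holds when $x_i(t_f)\ne x_j(t_f)$. The deviation $\mathbf y$ from the fault-free trajectory satisfies

$$\dot{\mathbf y}=A\mathbf y+(\mathbf d^T\mathbf x)\,\mathbf d,\qquad\mathbf y(t_f)=0.$$

Consequently,

$$\Delta(\cdot,k)\in\operatorname{span}\{\mathbf d,A\mathbf d,\dots,A^{k-1}\mathbf d\}.\tag{1}$$

Call adjacent nodes *twins* if they have the same other neighbors. If $i$ and $j$ are twins, then $\mathbf d$ is an eigenvector of $A$, so $\mathbf y$ stays a multiple of $\mathbf d$. The failure never affects any other node. Hence every pair of twins must contain a sensor.

*Part 1.* Take the bipyramid, formed by a rim cycle on $n-2$ nodes and two hubs joined to every rim node. Consider vectors that vanish at the hubs and sum to zero on the rim. The matrix $A$ preserves this class and enlarges the support by at most one step along the rim.

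By (1), the failure of a rim link produces no jump at a hub. It produces a jump of order at most $z$ only within $z-1$ rim steps of its ends. So each sensor detects at most $2z$ of the $n-2$ rim links.

A hub is equidistant from the ends of every rim link. A rim node has distance two from every other rim node except its two neighbors, so it is equidistant from the ends of all but at most four rim links. The distance criterion therefore needs at least $(n-2)/4$ sensors.

*Part 2.* Start with the bipyramid on $n-3g\ge5$ nodes, which has at least $g$ faces. The complete graph $K_6$ triangulates the projective plane. For each of $g$ faces of the bipyramid, remove its interior, remove a face interior from a new copy of this triangulation, and identify the two boundary triangles.

The result is a simplicial triangulation with $n$ nodes and Euler genus $g$. The three new nodes of each copy are mutual twins, so at least two of them must be sensors.

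*Part 3.* Arrange $n/2$ disjoint links in cyclic order, and join both ends of each link to both ends of the next. Deleting three nodes removes at most one of these pairs entirely, so the graph is 4-connected.

To draw it on the torus, use $n/2$ parallel circles. Put the $k$-th pair on the $k$-th circle at angles $k\pi/2$ and $k\pi/2+\pi$, with its link along that circle. The four links between consecutive pairs form a zigzag around the annulus between their circles. The drawing closes up because $n/2$ is even. Each pair consists of twins, so $n/2$ sensors are needed.

For the planar example, delete every second rim link of the $n$-node bipyramid. The graph is 2-connected, and its $(n-2)/2$ remaining rim links join disjoint pairs of twins. ∎
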